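# Gaussian Support Vector Machines Can Miss the Bayes Rule Infinitely Often at Almost Every Point

Claude

*Autonomous unpublished manuscript*

**Abstract**

A classification rule can attain the Bayes risk without ever settling on the correct label at a given point. We study whether support vector machines (SVMs) settle, for deterministic tuning and any convex classification loss of polynomial growth. With the Gaussian kernel in dimension $d\ge2$, they need not. Fix the width, and let the smoothing parameter be a negative power of the sample size. Then for the typical distribution with a density, in the sense of Baire category, almost every point is misclassified infinitely often with probability one. If the width is also a negative power of the sample size, the same failure occurs for some distribution, which need not have a density. Isotropic Sobolev kernels behave in the opposite way. With a slowly decreasing smoothing parameter, and for every distribution with a density, the SVM converges to its target function at almost every point where both classes have positive density.

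## 1 Introduction

Let $(x_i,y_i)$, $i=1,2,\dots$, be independent copies of a pair $(X,Y)\in R^d\times\{-1,1\}$ with distribution $P$. Write $\mu$ for the distribution of $X$, and let $p(x)=Pr\{Y=1|X=x\}$. The Bayes rule is $sign[p(x)-1/2]$. Given a reproducing kernel Hilbert space $H$ with a bounded continuous kernel, the SVM minimizes

$$\frac1n\sum_{i=1}^n\phi(y_if(x_i))+\lambda_n\|h\|^2\tag{1}$$

over $f=h+b$, with $h\in H$ and $b\in R$. It classifies by the sign of a solution $\hat f_n$. All our results also hold with $b$ fixed at $0$.

Throughout, $\phi\ge0$ is convex and differentiable at $0$, with $\phi'(0)<0$ and $\phi(t)\le C(1+|t|)^q$ for some $q\ge1$. This covers $[(1-t)_+]^q$, $|1-t|^q$ and the logistic loss. Put

$$L_p(t)=p\phi(t)+(1-p)\phi(-t).$$

For $0<p<1$ this function grows at least linearly in $|t|$. Its minimizers form a compact interval $T_p$, and they have the sign of $p-1/2$ when $p\ne1/2$.

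Lin (1999) identified these minimizers as the target of the SVM. For $q=2$ he proved uniform convergence to the target, assuming that $p$ lies in a tensor product Sobolev space. For $q=1$ he illustrated the convergence by simulation, with a Sobolev kernel and with the Gaussian kernel. Steinwart (2002, 2005) and Zhang (2004) later showed that the misclassification rate tends to the Bayes risk without any smoothness assumption. See also Bartlett, Jordan and McAuliffe (2006). These results concern an average over $x$. The available results in stronger senses need regularity of the distribution. See, for example, Fischer and Steinwart (2020) and Cabannes and Vigogna (2022).

Traditional local methods need no such regularity. For every distribution, suitably tuned nearest neighbor and moving window rules eventually give the Bayes label at almost every $x$ with $p(x)\ne1/2$. See Devroye (1981) and Greblicki, Krzyżak and Pawlak (1984). To our knowledge it has been open whether SVMs implement the Bayes rule in this sense. In this paper we show that Lin's two kinds of kernel give opposite answers on distributions with a density.

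We first record a simple fact. Let $E_N^+$ be the set of pairs (sample sequence, $x$) such that, for some $n\ge N$, both labels occur among the first $n$ observations and every solution of (1) is positive at $x$. Define $E_N^-$ with "negative" in place of "positive". Let $g_N^\pm(P,x)$ be the probability of $E_N^\pm$ for fixed $x$.

**Lemma 1.1** *The sets $E_N^\pm$ are open in the product topology, so $g_N^\pm(P,x)$ is lower semicontinuous under weak convergence of $P$. Moreover, $g^\pm(P,x)=\lim_Ng_N^\pm(P,x)$ is either $0$ or $1$.*

Proof: Fix $n$, and take samples converging to a sample with both labels. Their solutions $(h,b)$ are bounded, and every weak limit point is a solution for the limiting sample. Values at converging points converge, since the kernel is continuous. This proves openness. The event $\bigcap_NE_N^\pm$ is unchanged by finite permutations of the sample, so the Hewitt–Savage law gives the last statement. ∎

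We treat Sobolev kernels first, and then the Gaussian kernel. The remaining proofs are in the appendix.

## 2 SVMs with Sobolev kernels

When $P$ has a density, we write $\pi_\pm(x)$ for its values at $(x,\pm1)$.

**Theorem 2.1** *Let $H$ be the Sobolev space $H^m(R^d)$, with real $m>d/2$ and any equivalent Hilbert norm. Let $\lambda_n\to0$ and $n\lambda_n^{q+d/m}/\log n\to\infty$. Let $P$ have a density. Then with probability one,*

$$\mathrm{dist}(\hat f_n(x),T_{p(x)})\to0$$

*for almost every $x$ with $\pi_+(x)\pi_-(x)>0$. If also $p(x)\ne1/2$, then $x$ receives the Bayes label for all large $n$.*

**Remark 2.1** *No continuity or boundedness of the density is assumed. For the hinge loss and $p(x)\ne1/2$, the limit is Lin's target $sign[p(x)-1/2]$.*

**Remark 2.2** *The theorem covers all Matérn kernels, including the Laplace kernel. It also covers $H^m([0,1])$, which an extension operator identifies with a complemented subspace of $H^m(R)$. It does not cover tensor product Sobolev spaces with $d\ge2$.*

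## 3 SVMs with the Gaussian kernel

Now let the kernel be $\exp[-|x-x'|^2/(2\sigma^2)]$. The distributions with a density form a complete metric space under total variation. A subset is residual if it contains a countable intersection of dense open sets.

**Theorem 3.1** *Let $d\ge2$ and fix $\sigma>0$. Assume that $\lambda_n\to0$, $\inf_n\lambda_{n+1}/\lambda_n>0$, and $\log(1/\lambda_n)=O(\log n)$. Then a residual set of distributions with a density has the following property. We have $p(x)\notin\{0,1/2,1\}$ almost everywhere, and with probability one, for Lebesgue almost every $x\in R^d$,*

$$\hat f_n(x)>0\ \text{ infinitely often,}\qquad \hat f_n(x)<0\ \text{ infinitely often.}\tag{2}$$

**Theorem 3.2** *Let $d\ge2$, $\lambda_n=n^{-u}$ and $\sigma_n=n^{-v}$, with $u,v>0$. Let $0<p_0\le1/4$. There is a distribution with $p(x)\in\{p_0,1-p_0\}$ such that, with probability one, (2) holds for $\mu$-almost every $x$.*

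**Remark 3.1** *Take $\lambda_n=n^{-u}$ with $0<u\le1/(q+2)$, and a distribution from Theorem 3.1. On the same data, a Matérn SVM is eventually right at almost every point, while the Gaussian SVM is wrong infinitely often at almost every point. This is compatible with convergence to the Bayes risk, because the misclassified set keeps moving as it shrinks.*

**Remark 3.2** *With $\phi(t)=(1-t)^2$, the theorems show that Gaussian kernel ridge regression can diverge almost everywhere, even with bounded responses.*

**Remark 3.3** *The distributions produced for Theorem 3.1 have unbounded support. We make no claim for $d=1$, for densities bounded below on a compact support, or for tuning chosen from the data.*

The proofs use thin slabs of two types. *Test* slabs are left unchanged, and are where the errors will occur. *Control* slabs have small total mass, and we alter their labels. As $\lambda_n$ decreases through stages $r=1,\dots,J$, a rapid oscillation of large amplitude visits each test slab in turn.

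The value of the oscillation at a random point is modeled by $\Theta=\prod_{l=1}^d\cos\vartheta_l$, with independent uniform angles $\vartheta_l$. Put $p_i(\theta)=p$ for a test index $i$, and $p_i(\theta)=1/2+\theta/4$ for a control index. The first lemma supplies the amplitudes and their optimality conditions. Its moving logarithmic peak comes from the divergent orthogonal series of Menshov (1923).

**Lemma 3.1** *There is $\gamma>0$, depending only on $d$, with the following property. Let $0<p<1$ and $\varepsilon,t_*>0$. There are indices $i=1,\dots,M$ of the two types, weights $m_i>0$ with sum $1$, and numbers $A_{ri},c_{ri}$ and bounded measurable functions $\psi_{ri}$, $r=1,\dots,J$, such that:*

*(a) $\psi_{ri}(\theta)$ is a subgradient of $L_{p_i(\theta)}$ at $c_{ri}+A_{ri}\theta$, and $E\psi_{ri}(\Theta)=0$.*

*(b) The vectors $A_1,\dots,A_J\in R^M$ are linearly independent. With $\rho_{ri}=E[\Theta\psi_{ri}(\Theta)]$, we have $\sum_im_i\rho_{ri}A_{ji}=0$ for $j\le r$.*

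*(c) The control indices have total weight at most $\varepsilon$.*

*(d) For each test index $i$ there is an $r$ such that each of the two events $\pm(c_{ri}+A_{ri}\Theta)\ge t_*$ has probability at least $2\gamma\min(p,1-p)$.*

Given disjoint open intervals $I_i\subset[0,1]$, the slabs $S_i$ of a box $S$ are the images of $I_i\times(0,1)^{d-1}$ under the coordinatewise affine map of the unit cube onto $S$. For a polynomial $Q$, let $[Q]_k$ be the Euclidean norm of its coefficients of total degree $k$.

The next lemma realizes arbitrary amplitudes by polynomials. It uses a variant of star configurations, for which see Geramita, Harbourne and Migliore (2013).

**Lemma 3.2** *Let $A_1,\dots,A_J\in R^M$, $A_{J+1}=0$, $m_i>0$ and $\delta>0$ be given. There are intervals $I_i$, with lengths proportional to $m_i$, for which the following holds. Let $S\subset[-W,W]^d$ be a box and let $\eta>0$. Let $\zeta=\prod_l\zeta_l(x_l)$ have compact support in $\bigcup S_i$, with $\zeta_l$ continuous and $0\le\zeta_l\le1$. Then there are $k$ and $C$ such that, for all small $t>0$, there are polynomials $Q_1,\dots,Q_{J+1}$, a finite set $Z$, and numbers $\tau_j>0$ satisfying:*

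*(a) The functions $q_j=e^{-|x|^2/2}Q_j$ obey $|q_j-\zeta A_{ji}|\le\delta\zeta+\eta$ on $S_i$, and $|q_j|\le\eta$ on the rest of $[-W,W]^d$.*

*(b) Every coordinate of every point of $Z$ has modulus at least $2W$. The $Q_j$ span the space of polynomials of degree at most $k$ that vanish on $Z$.*

*(c) $\tau_j/\tau_{j+1}\le2t$, and $C^{-1}\max_j\tau_j|a_j|\le[\sum_ja_jQ_j]_k\le C\max_j\tau_j|a_j|$ for all $a$.*

A very wide Gaussian kernel ranks polynomials by degree; see Driscoll and Fornberg (2002). We obtain this effect at fixed width, by placing a little mass on the zeros of the oscillation. Let $\mathcal T_D$ be the Chebyshev polynomial of degree $D$, and put

$$\Phi_D(x)=\prod_{l=1}^d\mathcal T_D(x_l/W),\qquad N_D^2=D^k\,(4^{D-1}W^{-2D}D!)^d.$$

Substituting $x_l=W\cos\vartheta_l$ and using the Riemann–Lebesgue lemma gives

$$\int_{[-W,W]^d}\chi\,G(\Phi_D)\,dx\to EG(\Theta)\int_{[-W,W]^d}\chi\,dx\tag{3}$$

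for integrable $\chi$ and bounded measurable $G$.

**Lemma 3.3** *Let $\sigma=1$ and $d\ge2$. Let $Z$ be a finite set whose points have all coordinates of modulus at least $2W$. There is a constant $C_*$ depending only on $d,W,k$, and there are uniformly bounded sets $Z_D\supset Z$ of size $D^{O(1)}$, with $\Phi_D=0$ on $Z_D\setminus Z$, such that:*

*(a) If $\deg Q\le k$, then $\limsup_D\|e^{-|x|^2/2}\Phi_DQ\|/N_D\le C_*[Q]_k$.*

*(b) Let $f_D=h_D+b_D$ satisfy $\|h_D\|+|b_D|\le BN_D$ and $|f_D|\le D^{O(1)}$ on $Z_D$. Suppose $f_D$ is bounded in $L_1$ on some ball in $[-W,W]^d$. Then $|f_D|\le D^{O(1)}$ on this cube. Also, there is a polynomial $Q$ of degree at most $k$, vanishing on $Z$, with $[Q]_k\le C_*B$, such that along a subsequence*

$$\int\chi\,\psi(\Phi_D)f_D\,dx\to E[\Theta\psi(\Theta)]\int\chi\,e^{-|x|^2/2}Q\,dx.\tag{4}$$

*This holds for all smooth $\chi$ with compact support in the open cube, and all bounded measurable $\psi$ with $E\psi(\Theta)=0$.*

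Together these lemmas give the basic perturbation.

**Lemma 3.4** *Assume the conditions of Theorem 3.1, and let $0<p<1$ and $0<\varepsilon<1/2$. There are test and control intervals, the latter making up a fraction at most $\varepsilon$ of the total length, with the following property. Let $P$ have compact support. Suppose that on the slabs of some box, apart from finitely many atoms, $\mu$ has constant positive density and $p(x)$ equals $p$ on test slabs and $1/2$ on control slabs.*

*Then there are $W$ and finite sets $Z_D$ for which the following holds. Form $P_D$ by replacing $1/2$ by $1/2+\Phi_D/4$ on the control slabs, and then mixing in the uniform distribution on $Z_D\times\{-1,1\}$ with weight $1/D$. Then $P_D\to P$ weakly. If $S^*$ is the union of the test slabs, then for every $N$ and both signs,*

$$\liminf_D\int_{S^*}g_N^\pm(P_D,x)\,dx>\gamma\min(p,1-p)\,|S^*|.$$

## Appendix

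**Proof of Theorem 2.1:** We may assume that both labels have positive probability. Let $\mathcal R_\lambda(f)=E\phi(Yf(X))+\lambda\|h\|^2$, with minimizer $f_\lambda=h_\lambda+b_\lambda$. By convexity,

$$\mathcal R_\lambda(f)-\mathcal R_\lambda(f_\lambda)\ge\lambda\|h-h_\lambda\|^2.\tag{5}$$

Adding two instances of (5) gives

$$(\lambda+\lambda')\|h_\lambda-h_{\lambda'}\|^2\le(\lambda-\lambda')(\|h_{\lambda'}\|^2-\|h_\lambda\|^2).$$

So $\|h_\lambda\|$ is nonincreasing, and on $[2^{-j},2^{1-j}]$ the path $h_\lambda$ is Lipschitz with constant $2^j\|h_{2^{-j}}\|$. Since $\min\mathcal R_\lambda-\min\mathcal R_{\lambda/2}\ge\lambda\|h_\lambda\|^2/2$, we also have

$$\sum_{j\ge0}2^{-j}\|h_{2^{-j}}\|^2<\infty.\tag{6}$$

*A seminorm.* Put $r=2^{-j/(2m)}$. Let $\chi$ be smooth, with $0<\chi\le1$ on the open unit ball and $\chi=0$ elsewhere, and put $\chi_\alpha(z)=\chi(z)z^\alpha$. Define

$$\mathcal N_{j,x}(h)=\inf_{\deg U\le m}\sup_{|z|\le1}|h(x+rz)-U(z)|+r^{2m-d}\sum_{|\alpha|\le m}|\langle h,\chi_\alpha((\cdot-x)/r)\rangle|.$$

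We claim that

$$\int\mathcal N_{j,x}(h)^2dx+r^d\sup_x\mathcal N_{j,x}(h)^2\le C2^{-j}\|h\|^2.\tag{7}$$

The Bessel kernel of order $m>d/2$ is square integrable with an exponential weight. By Cauchy–Schwarz and scaling, the function $g^*(x)=\sup_{|z|\le1}|g(x+rz)|$ therefore satisfies

$$\|g^*\|_2^2+r^d\|g^*\|_\infty^2\le C\int(1+|r\omega|^2)^m|\hat g(\omega)|^2d\omega.$$

Split $h$ at frequency $1/r$. Apply this bound to the high part, and to the derivatives of order $\lfloor m\rfloor+1$ of the low part. Taylor's theorem then gives (7) for the first term of $\mathcal N$.

For the second term, write $\langle h,\cdot\rangle$ as the standard $H^m$ inner product with some $g$ of norm at most $C\|h\|$. As a function of $x$, each pairing has a Fourier transform of modulus $C|\hat g|(1+|\omega|^2)^mr^d|\hat\chi_\alpha(r\omega)|$. So its $L_2$ norm is at most $Cr^{d-m}\|h\|$. Its supremum is at most $Cr^{d/2-m}\|h\|$ by Cauchy–Schwarz. This proves (7).

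Subdivide $[2^{-j},2^{1-j}]$ dyadically. At level $l$ the path has $2^l$ increments, each of norm at most $2^{-l}\|h_{2^{-j}}\|$. Bound the largest of their seminorms by the root of the sum of squares, and sum over $l$. By (7),

$$\int\sup_{2^{-j}\le\lambda\le2^{1-j}}\mathcal N_{j,x}(h_\lambda)^2dx\le C2^{-j}\|h_{2^{-j}}\|^2.$$

By (6), this supremum tends to $0$ for almost every $x$.

*The sample.* Almost surely, for large $n$, both $\hat f_n$ and $f_{\lambda_n}$ have $\|h\|+|b|\le C\lambda_n^{-1/2}$. On this ball the contraction and bounded difference inequalities bound the uniform deviation of the empirical loss by $C\lambda_n^{-q/2}(\log n/n)^{1/2}$. Let $j$ and $r$ correspond to $\lambda_n$. Then almost surely

$$\mathcal R_{\lambda_n}(\hat f_n)-\min\mathcal R_{\lambda_n}=o(r^d).\tag{8}$$

By (5) and (7), $\mathcal N_{j,x}(\hat h_n)\to0$ for almost every $x$.

*A local improvement.* Fix such an $x$ that is a Lebesgue point of $\pi_\pm$, with $\pi_\pm(x)>0$. Suppose that $\mathrm{dist}(\hat f_n(x),T_{p(x)})\ge\delta>0$ along a subsequence. Choose $t_0\in T_{p(x)}$. Subtracting suitable tangents from $\phi(\pm t)$, write

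$$\pi_+(x')\phi(t)+\pi_-(x')\phi(-t)=e_0(x')+e_1(x')(t-t_0)+\sum_\pm\pi_\pm(x')B_\pm(t).$$

Here $B_\pm\ge0$ are convex and vanish at $t_0$, and $e_1$ is a linear combination of $\pi_\pm$ with $e_1(x)=0$.

On the unit ball, $\hat f_n(x+rz)-t_0=U_n(z)+o(1)$ for polynomials $U_n$ of degree at most $m$. Pass to a subsequence on which $U_n/\|U_n\|_\infty$ converges, and $\|U_n\|_\infty$ converges in $[\delta,\infty]$. Then on some fixed small ball of values of $z$, we have $\chi|U_n|/\|U_n\|_\infty\ge c>0$, and $\hat f_n$ is at distance at least $\delta/2$ from $T_{p(x)}$.

Add to $\hat f_n$ the function $v(x+rz)=-\theta\chi(z)U_n(z)/\|U_n\|_\infty$, where $0<\theta\le\delta/4$. Neither $B_\pm$ increases anywhere by more than $o(1)$. On the small ball neither increases, and their sum decreases by at least $c'\theta$. The term with $e_1$ changes the integral by $o(r^d)$. The penalty changes by at most $o(r^d)+C\theta^2r^d$. So $\mathcal R_{\lambda_n}$ changes by at most $r^d(-c''\theta+C\theta^2+o(1))$. For small $\theta$ this contradicts (8). ∎

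**Proof of Lemma 3.1:** For either type of index, $\Gamma(A)=\min_cEL_{p_i(\Theta)}(c+A\Theta)$ is convex and tends to infinity with $|A|$. If $\rho\in\partial\Gamma(A)$ and $c$ attains the minimum, then $(0,\rho)$ is a subgradient of the expectation at $(c,A)$. Subdifferentiation commutes with expectation, so there is a $\psi$ as in (a) with $E[\Theta\psi(\Theta)]=\rho$. It therefore suffices to choose pairs $(A_{ri},\rho_{ri})$ on the graph of $\partial\Gamma$.

*Large amplitudes.* We show that (d) holds whenever $A_{ri}$ equals a suitable large number $A^*$. Enlarge $t_*$ so that $T_p\subset(-t_*,t_*)$, and take $\phi$ differentiable at $\pm A^*/2$. By symmetry we need only treat the event $c+A^*\Theta\le-t_*$. If $c\le A^*/2$, its probability is at least $Pr\{\Theta\le-3/4\}$. Otherwise,

$$0=E\psi(\Theta)\ge\tfrac12L_p'(A^*/2)-|L_p'(-A^*/2)|\,Pr\{c+A^*\Theta<t_*\}.$$

As $t\to\infty$ we have $\phi'(t)\ge-o(1)$ and $\phi'(-t)\le\phi'(0)$. Hence $L_p'(t)\ge(\min(p,1-p)-o(1))|L_p'(-t)|$. Since $\Theta$ has no atoms, $Pr\{|c+A^*\Theta|<t_*\}\to0$ uniformly in $c$. So we may take $2\gamma=\min(1/3,Pr\{\Theta\le-3/4\})$.

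*Test indices.* Here $\Gamma$ is even, so the graph of $\partial\Gamma$ contains the origin. Let $(a(s),\rho(s))$, $0\le s\le1$, be a Lipschitz parametrization of the graph from the origin to a point with $a=A^*$. Keep it constant for $s>1$. For large $\ell$, set

$$\bar A(u)=a(\ell^{-1}\log(1/|u|)),\qquad\bar\rho(u)=\rho(\ell^{-1}\log(1/|u|)),\qquad|u|\le1.$$

We claim that $\|\bar A'*\bar\rho'\|_1\to0$ as $\ell\to\infty$. Since $\|\bar A'\|_1=2\|a'\|_1$ and $\|\bar\rho'\|_1=2\|\rho'\|_1$, approximation in $L_1$ reduces the claim to the case $a',\rho'\in C_c^\infty(0,1)$. A smooth dyadic partition then splits each of $\bar A',\bar\rho'$ into $O(\ell)$ odd pieces. The piece at scale $2^{-j}$ has $L_1$ norm $O(1/\ell)$, and its derivative has $L_1$ norm $O(2^j/\ell)$. The pieces have integral zero, so the convolution of pieces $j$ and $l$ has norm $O(2^{-|j-l|}\ell^{-2})$. These bounds sum to $O(1/\ell)$, which proves the claim.

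Regard $[-1,1]$ as a circle, and let $G$ be the circular convolution of $\bar A$ and $\bar\rho$. Then $\|G''\|_1$, $\|G'\|_1$ and $G(0)$ all tend to $0$. Take $J>e^\ell$. Take equally spaced points $u_i$ on the circle, with equal weights of total $1$, and put

$$A_{ri}=\bar A(u_i-2r/J),\qquad\rho_{ri}=\bar\rho(u_i-2r/J),\qquad A_{0i}=\rho_{0i}=0.$$

Each $i$ has $A_{ri}=A^*$ for some $r$. Define

$$e_{lj}=\sum_im_i(\rho_{li}-\rho_{l-1,i})(A_{ji}-A_{j-1,i}).$$

As the number of points grows, $\sum_{l,j}|e_{lj}|$ tends to a limit that is at most $C(G(0)+\|G'\|_1+\|G''\|_1)$. So this sum can be made arbitrarily small.

*Control indices.* The equations in (b) say that the triangular array $\sum_im_i\rho_{ri}(A_{ji}-A_{j-1,i})$, $j\le r$, vanishes. Let $E^{jl}$, $l\ge j$, be the array with ones in column $j$ from row $l$ onward and zeros elsewhere. The test indices contribute $\sum e_{lj}E^{j,\max(j,l)}$. We must cancel this.

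For a control index, $\Gamma(0)=\phi(0)$ is attained at $c=0$. With $c=0$, the derivative in $A$ at $0$ is $\phi'(0)E\Theta^2/2<0$. So the graph contains points $(a_0,\rho_0)$ and $(a_1,\rho_1)$ with $0<a_0<a_1$ and $\rho_0<0<\rho_1$.

An index with amplitude $0$ before stage $j$, and with the pair $(a,\rho)$ from then on, contributes $a\rho E^{jj}$ per unit weight. If it switches to $(a',\rho')$ at stage $l>j$, it contributes in addition

$$a(\rho'-\rho)E^{jl}+(a'-a)\rho'E^{ll}.$$

Using our two points in either order, we obtain each $\pm E^{jl}$ with bounded total weight. So control weight at most $C\sum|e_{lj}|$ cancels the array.

Finally, for each $j$ add two indices of tiny weight whose contributions are opposite multiples of $E^{jj}$. This makes the $A_r$ linearly independent. Normalize the weights. ∎

**Proof of Lemma 3.2:** Put $A_0=0$. Fix distinct $\xi_i\in(0,1)$, and let $\omega_i=\prod_{i'\ne i}(\xi_i-\xi_{i'})$. Choose nonzero numbers $w_{ji}$, $0\le j\le J$, within $\delta/8$ of $A_{ji}$ and distinct for different $j$. Put

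$$V_j(u)=c^{-1}\prod_i\Big(u-\xi_i+\frac{c}{w_{ji}\omega_i}\Big).$$

As $c\to0$, $V_j(\xi_i)\to1/w_{ji}$. For small $c$, all $(J+1)M$ roots are real and distinct. Choose the $I_i$ around the $\xi_i$, so short that $|1/V_j-A_{ji}|<\delta/4$ on $I_i$. After an affine change of variable, regard the $V_j$ as functions of $x_1$. They still have a common leading coefficient.

Take polynomials $B_l$ of degree at least $2$ that approximate, uniformly on $[-W,W]$, the function $e^{u^2/2}\zeta_1/\prod_jV_j$ for $l=1$, and $e^{u^2/2}\zeta_l$ for $l\ge2$. For small $s>0$, define

$$\Psi=(B_1(x_1)-sx_2)\prod_{l\ge2}(B_l(x_l)-sx_1),\qquad U_j=\prod_{l\ne j}V_l(x'-t_lx_2),$$

where $x'=x_1-sx_2$, $t_0=0$, and $t_l=t^{J+1-l}$ for $l\ge1$. Put $k=\deg\Psi+JM$. By choosing the $B_l$, then $s$, then $t$, we can make $e^{-|x|^2/2}\Psi U_j$ arbitrarily close to $\zeta/V_j(x_1)$ on the cube. Fix the $B_l$ and $s$.

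*The top coefficients.* Up to a constant factor, the part of degree $JM$ of $\sum b_jU_j$, evaluated at $x'=1$, is

$$\prod_l(1-t_lx_2)^M\sum_{r\ge0}\binom{M+r-1}{r}\Big(\sum_jb_jt_j^r\Big)x_2^r.$$

Multiplication by the first factor is boundedly invertible modulo $x_2^{JM+1}$. The moments $\sum_jb_jt_j^r$ with $J<r\le JM$ are bounded combinations of those with $r\le J$. Hence $[\Psi\sum b_jU_j]_k$ is comparable to $\max_{r\le J}|\sum_jb_jt_j^r|$, uniformly in $t$.

In this maximum we may replace the powers $u^r$ by $1$ and the monic polynomials $n_i(u)=u\prod_{l>i}(u-t_l)$, $1\le i\le J$. Put $\tau_{J+1}=1$ and $\tau_i=|n_i(t_i)|\sim t_it_{i+1}\cdots t_J$. The maximum becomes $\max_i\tau_i|a_i|$, where

$$a_{J+1}=\sum_jb_j,\qquad a_i=\sum_jb_jn_i(t_j)/n_i(t_i)=b_i+O(t|b|).$$

Let the $Q_i$ be the basis of $\mathrm{span}\{\Psi U_j\}$ with coordinates $a_i$. Then (c) holds. As $t\to0$, $Q_i-\Psi(U_i-U_0)\to0$ for $i\le J$, and $Q_{J+1}-\Psi U_0\to0$. This gives (a).

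*The zero set.* The zeros of $V_j(x'-t_jx_2)$ form a family of $M$ parallel lines in the $(x_1,x_2)$ plane. At a crossing of families $j>l$, we have $|x_2|\asymp1/t_j$ and $x'=O(1)$. So for small $t$ no three families meet, and both coordinates of every crossing are large. Since $\deg B_l\ge2$, $\Psi$ does not vanish identically over any crossing.

Let $Z_\infty$ consist of the points, with all coordinates of modulus at least $2W$, that lie over a crossing or satisfy $\Psi=0$. Every $\Psi U_j$ vanishes on $Z_\infty$. Conversely, let $Q$ have degree at most $k$ and vanish there. Each factor of $\Psi$ defines a graph, and $Z_\infty$ contains an open piece of it. The factors are irreducible and not proportional, so $Q=\Psi Q'$ with $\deg Q'\le JM$.

First let $d=2$. Each line of family $0$ contains $JM$ crossings, so $Q'$ is a multiple of $U_0$ on that line. The multiple is determined by the parts of degree $JM$, so it is the same number $b_0$ for all $M$ lines. Thus $Q'-b_0U_0$ is divisible by $V_0(x')$. The quotient vanishes at the crossings of the remaining families. By induction, $Q'=\sum b_jU_j$.

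For $d>2$, apply this for generic $(x_3,\dots,x_d)$. The part of $Q'$ of degree $JM$ in $(x_1,x_2)$ does not depend on these variables. It determines the $b_j$ by the computation above, so the $b_j$ are constants. In finite dimension, some finite $Z\subset Z_\infty$ imposes the same conditions as $Z_\infty$. ∎

**Proof of Lemma 3.3:** The space $H$ consists of the functions $h=e^{-|x|^2/2}\sum h_\alpha x^\alpha$ with $\|h\|^2=\sum h_\alpha^2\alpha!<\infty$. See Steinwart, Hush and Scovel (2006).

Write $T(u)=\mathcal T_D(u/W)$, with leading coefficient $\beta=2^{D-1}W^{-D}$ and roots $u_i$. The roots are symmetric about $0$, so

$$|T(z)|^2=\beta^2|z|^{2D}\prod_i|1-u_i^2/z^2|\asymp\beta^2|z|^{2D},\qquad|z|\ge\sqrt D/2.\tag{9}$$

By Cauchy's estimate, the coefficient of $u^{D-j}$ in $T$ is at most $C\beta(\sqrt D/2)^j$ in modulus. Also $(D+a-j)!\le(e/D)^j(D+a)!$. Hence $e^{-u^2/2}u^aT(u)$ has squared norm at most $C\beta^2(D+a)!$. Taking products gives (a).

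For (b), choose $R_0$ so that $[-R_0,R_0]^d$ contains $Z$ and $[-W,W]^d$. Let $R$ be much larger. Let $Z_D$ consist of $Z$ and all points that have one coordinate equal to some $u_i$ and the others among the roots of $\mathcal T_{2dD+1}(\cdot/R)$.

The Taylor coefficients $F_\alpha$ of $e^{|x|^2/2}f_D$ are at most $BN_D/\sqrt{\alpha!}$ in modulus. Let $F$ be the truncation to degree $2dD$ in each variable. The truncation error on $[-R,R]^d$ is $e^{O(D)}D^{-dD/2}$.

Let $\Pi_l$ denote interpolation in $x_l$ at the $u_i$, with Lagrange basis $\ell_i$. We use the Boolean sum decomposition of Gordon (1971):

$$F=\sum_{l=1}^d\Pi_l\prod_{l'<l}(1-\Pi_{l'})F+\Phi_DQ_D,\tag{10}$$

where $Q_D$ is a polynomial.

*The interpolation terms.* Chebyshev nodes have a logarithmic Lebesgue constant. So the restriction of $F$ to $x_l=u_i$ is at most $D^{O(1)}$ on $[-R,R]^{d-1}$. By Bernstein's inequality it is at most $D^{O(1)}3^{2d^2D}$ on the complex polydisc of radius $R$. Its terms of total degree above $D/2$ therefore contribute at most $D^{O(1)}3^{2d^2D}(2R_0/R)^{D/2}$ on $[-R_0,R_0]^{d-1}$.

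The operators $\Pi_l$ have norm at most $C^D$ on $[-R_0,R_0]$, with $C$ independent of $R$. The operator $1-\Pi_1$ annihilates terms of degree at most $D/2$. Taking $R$ large in (10), we get

$$e^{|x|^2/2}f_D=w+\Phi_DQ_D+O(2^{-D})\quad\text{on }[-R_0,R_0]^d.\tag{11}$$

Here $w$ has degree less than $D$ in $x_1$ and at most $D/2$ in the other variables, and $|w|\le D^{O(1)}\sum_i|\ell_i(x_1)|$. Thus $|w|\le D^{O(1)}$ on $[-W,W]^d$.

For $z\in Z$ we have $\sum_i|\ell_i(z_1)|\le|T(z_1)|$, because $|T'(u_i)|\ge D/W$. Also $|\Phi_D(z)|\ge2^D|T(z_1)|$. Hence $Q_D(z)\to0$.

*The quotient.* $Q_D$ is the polynomial part of the Laurent series of $F/\Phi_D$ on the torus $|z_l|=\sqrt D$. We have $\max_jD^j/j!=D^D/D!$ and $\sum_j[(D/2)^j/j!]^2\le CD^D/D!$. Applying these to $h_D$ and $b_D$ respectively gives

$$\sum F_\alpha^2D^{|\alpha|}\le CB^2N_D^2(D^D/D!)^d.$$

By Parseval's identity and (9), the coefficients of $Q_D$ satisfy

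$$\sum Q_{D,\alpha}^2D^{|\alpha|}\le C_*^2B^2D^k.$$

So $[Q_D]_k\le C_*B$, and the terms of degree above $k$ tend to $0$ uniformly on bounded sets. Let $\tilde Q_D$ be the sum of the remaining terms.

*The limit.* In the angles $\vartheta_l$, the function $\psi(\Phi_D)$ has only frequencies $Da$, where $a\ne0$ is an integer vector whose entries all have the same parity. Since $d\ge2$, either $|a_1|\ge2$ or $a_l\ne0$ for some $l\ge2$. So, for the product arcsine measure, $\psi(\Phi_D)$ is orthogonal to $w$ times any polynomial of degree at most $D/4$. By Jackson's theorem, such polynomials approximate smooth functions faster than any power of $D$. Hence (11) gives

$$\int\chi\psi(\Phi_D)f_D\,dx=\int\chi\psi(\Phi_D)\Phi_De^{-|x|^2/2}\tilde Q_D\,dx+o(1).$$

Take $\psi(\theta)=\theta$ and $\chi=\chi_0x^\alpha$, $|\alpha|\le k$, where $\chi_0\ge0$ is a bump in the given ball. The left sides are bounded. By (3), the Gram matrix on the right has a positive definite limit. So $\tilde Q_D$ is bounded, and $|f_D|\le D^{O(1)}$ on the cube. Any limit point $Q$ of $\tilde Q_D$ satisfies (4), again by (3). ∎

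**Proof of Lemma 3.4:** Rescale so that $\sigma=1$. Since $\phi\ge0$ and $\phi'(0)<0$, there is $t_*$ such that $L_p$ is affine on neither $[0,t_*]$ nor $[-t_*,0]$. Apply Lemma 3.1, and take the intervals of Lemma 3.2 for a small $\delta$. The constants in $O(\delta)$ below depend only on $\phi$ and the output of Lemma 3.1.

Let $\Omega$ be the union of the slabs with the atoms removed, and let $\omega=\mu(\Omega)$. Let $(-W,W)^d$ contain the box and the support of $\mu$. Put

$$L^0=\int_{\Omega^c}\inf_tL_{p(x)}(t)\,d\mu,\qquad L^r=\sum_im_iEL_{p_i(\Theta)}(c_{ri}+A_{ri}\Theta).$$

Choose $\zeta$ vanishing at the atoms, with $\int_{S_i}(1-\zeta)\le\delta|S_i|$. Apply Lemma 3.2 with small $\eta\le\delta$ and then small $t$. Take $Z_D$ from Lemma 3.3. Weak convergence of $P_D$ follows from (3).

Fix a stage $r$, and put $\kappa=1/(\tau_r\tau_{r+1})$. Let $n$ be the first index with $\lambda_n\le\kappa N_D^{-2}$. Our assumptions give $\lambda_n\asymp\kappa N_D^{-2}$, and $n\ge e^D$ for large $D$. Let $\mathcal R$ be the expectation of (1) under $P_D$.

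*A comparison function.* Choose a bounded measurable function that equals $c_{ri}$ on $S_i\cap\Omega$ and has loss at most $L^0+\delta\omega$ on $\Omega^c$. This choice does not involve $\eta$ or $t$. Since $H$ is dense in the continuous functions on the cube, we can approximate this function boundedly in $\mu$-measure by $w_0\in H$. Put $f^\circ=w_0+\Phi_Dq_r$.

On $Z_D$ we have $f^\circ=w_0$, so the loss there is $O(1/D)$. By Lemmas 3.2(c) and 3.3(a), the penalty is $O(\kappa\tau_r^2)+o(1)=O(t)+o(1)$. With $\eta$ and $t$ small enough, (3) gives

$$\limsup_D\mathcal R(f^\circ)\le L^0+\omega(L^r+O(\delta)).\tag{12}$$

*The sample.* Let $C_0$ exceed the right side of (12) by $1$, and let $\mathcal F=\{f:\mathcal R(f)\le C_0\}$. Because the loss grows at least linearly, functions in $\mathcal F$ are bounded in $L_1(\Omega)$ and are at most $D^{O(1)}$ on $Z_D$. Also $|b|\le\|h\|+C$. So they satisfy the hypotheses of Lemma 3.3(b), with $B=C\kappa^{-1/2}$ and $C$ independent of $t$.

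On the support of $P_D$, the class $\mathcal F$ is therefore bounded by $D^{O(1)}$. The truncation in the proof of Lemma 3.3 shows that its uniform covering number at accuracy $2^{-D}$ has logarithm $D^{O(1)}$. Since $n\ge e^D$, Hoeffding's inequality shows that (1) differs from $\mathcal R$ by $o_p(1)$, uniformly on $\mathcal F$. By convexity, with probability tending to one all solutions lie in $\mathcal F$ and satisfy

$$\mathcal R(f)\le\mathcal R(f^\circ)+o(1).\tag{13}$$

*Near minimizers.* Take any sequence $f=f_D$ satisfying (13). Its loss on $\Omega$ is at most $\omega(L^r+O(\delta))$. Hence $\int_\Omega|f|d\mu\le C\omega$, where $C$ depends only on $\phi$ and the output of Lemma 3.1.

Along a subsequence, (4) holds with $Q=\sum a_jQ_j$, by Lemma 3.2(b). For $j>r$, Lemma 3.2(c) gives $|a_j|=O(\sqrt t)$, which we make at most $\delta$. Let $\chi$ be smooth with compact support in the slabs, with $0\le\chi\le1$ and $\int_{S_i}(1-\chi)\le\delta|S_i|$. Applying (4) on each slab with $\psi(\theta)=\theta$ gives

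$$\Big|\sum_ja_j(A_{ji}+O(\delta))\Big|\le C.$$

By linear independence, $|a_j|\le C$ for $j\le r$, provided that $\delta$ is small.

On $S_i$, put $t^\circ=c_{ri}+A_{ri}\Phi_D$ and

$$\Delta=L_{p_i(\Phi_D)}(f)-L_{p_i(\Phi_D)}(t^\circ)-\psi_{ri}(\Phi_D)(f-t^\circ)\ge0.$$

By (3), (4) and Lemma 3.1(b),

$$\limsup\frac1\omega\int_\Omega\chi\Delta\,d\mu\le\sum_im_i\rho_{ri}\Big(A_{ri}-\sum_{j\le r}a_jA_{ji}\Big)+O(\delta)=O(\delta).$$

On a test slab, if $t^\circ\le-t_*$ and $f\ge0$, convexity gives

$$\Delta\ge L_p(0)-L_p(-t_*)-t_*L_p'(-t_*+)>0.$$

The symmetric bound holds if $t^\circ\ge t_*$ and $f\le0$.

For each test slab $S_i$, use the stage $r$ given by Lemma 3.1(d). We find that $f$ takes each sign on a fraction at least $2\gamma\min(p,1-p)-O(\delta)$ of $S_i$. The solutions of (1) share the same $h$, and we apply this bound to the two with extreme offsets. Summing over the test slabs proves the lemma, once $\delta$ is small. ∎

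**Proof of Theorem 3.1:** For a rational box $B$, an integer $N$ and either sign, consider the condition

$$\int_Bg_N^\pm(P,x)\,d\mu>\gamma\int_B\min(\pi_+,\pi_-)\,dx-1/N.\tag{14}$$

By Lemma 1.1 and Fatou's lemma, it defines an open set. We show that this set is dense.

We may start from a distribution supported on finitely many boxes, each inside or outside $B$, on each of which $\pi_\pm$ are positive constants. In each box, place the slabs of Lemma 3.4 for its value of $p$. They fill a fixed fraction of the box, and the remainder is again a finite union of boxes. Repeat until the uncovered mass is less than $\varepsilon$. Then set $p(x)=1/2$ on all control slabs. This changes the distribution by $O(\varepsilon)$ in total variation.

Now apply Lemma 3.4 to these finitely many systems of slabs, one after another. Each step preserves the hypotheses for the later systems. Each step can also be made so small in the weak topology that the inequalities

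$$\int_{S^*}g_N^\pm\,dx>\gamma\min(p,1-p)|S^*|$$

already obtained remain true, by Lemma 1.1. Keep the total added mass below $\varepsilon$. Finally, spread each atom over a sufficiently small ball. The result has a density, lies within $O(\varepsilon)$ of the starting distribution, and satisfies (14) if $\varepsilon$ is small.

The condition that $\pi_+\pi_-|\pi_+-\pi_-|>0$ on a subset of $B$ of measure greater than $|B|-1/N$ is also open and dense. Take $P$ in the intersection of all these countably many sets. Then $\pi_\pm>0$ and $\pi_+\ne\pi_-$ almost everywhere. Letting $N\to\infty$ in (14) gives

$$g^\pm(P,x)\ge\gamma\min(p(x),1-p(x))>0$$

almost everywhere. By Lemma 1.1, $g^\pm=1$ almost everywhere, and Fubini's theorem gives (2). ∎

**Proof of Theorem 3.2:** The distributions with $p_0\le p(x)\le1-p_0$ form a Polish space in the weak topology. The functional $\int|2p-1|d\mu$ is lower semicontinuous. It attains its maximum $1-2p_0$ on a dense set, as one sees by splitting atoms. So $p(x)\in\{p_0,1-p_0\}$ on a residual set.

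For a nonzero continuous $\xi\ge0$ with compact support, the condition

$$\int\xi g_N^\pm\,d\mu>\tfrac12\gamma p_0\int\xi\,d\mu-1/N\tag{15}$$

is open. As before, it suffices to prove that it is dense, and then to use a countable dense family of $\xi$.

Start from a distribution with finite support. For each atom, take the slabs of Lemma 3.4 in the unit cube, with the uniform distribution and the prescribed class probabilities. Replace $p$ at the atom by their average, a change of at most $\varepsilon$.

Treat one atom, placed at the origin. Spread its mass over its slabs, and carry out the construction of Lemma 3.4 on this part. Let $n_0$ be the first index with $\lambda_{n_0}\le N_D^{-2}$, and shrink this part by the factor $\sigma_{n_0}$. The resulting distributions converge weakly to the one before this step.

In units of $\sigma_{n_0}$, the kernel width is $\sigma=(n/n_0)^{-v}$. By scaling, Lemma 3.3 holds along any sequence $\sigma\to1$, with $N_D$ replaced by $N_D\sigma^{dD}$. We have

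$$\lambda_nN_D^2\sigma^{2dD}\sim(n/n_0)^{-u-2vdD}.$$

So each value $\kappa$ in the proof of Lemma 3.4 is reached with $n/n_0\to1$, and hence with $\sigma\to1$.

In these units the other atoms lie at distance at least $cn_0^v\ge e^D$. Choose $w_0$ to be a polynomial times the Gaussian. Then $f^\circ$ tends to $0$ at the other atoms. Adding one multiple of the kernel at each of them makes the loss there asymptotically minimal, with vanishing penalty and vanishing effect elsewhere. Thus (12) holds, with these atoms forming $\Omega^c$. Functions in $\mathcal F$ are bounded at these finitely many atoms, so the covering bound also holds. The rest of the proof of Lemma 3.4 is unchanged.

The test slabs carry more than half the mass of the atom. So for large $D$, the integral of $g_N^\pm$ over any prescribed small open ball around it exceeds $\gamma p_0/2$ times that mass. This inequality is weakly open. We may therefore pass to a nearby distribution with finite support, and treat the next atom. After finitely many steps, (15) holds. ∎
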